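# Functional statistics: quadratic error in the local polynomial estimation of the relative regression, for general designs and heavy inverse tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent copies of $(X,Y)$, where $X$ lies in a semi-metric space and $Y>0$. We study the local polynomial estimator of fixed degree $p\ge1$ associated with the squared relative loss. Its local linear version has in general no mean, so we truncate it. Under conditions on smoothness, kernel and bandwidth, we expand its unconditional mean squared error at a point. The small ball probabilities need not be regular, and our only integrability condition is the local uniform integrability of $Y^{-2}$.

Let $m$ be the expected number of observations in the window. If $Y^{-4}$ is locally uniformly integrable, with continuous inverse moments, the variance term is a design factor times $1/m$. If the conditional distribution function of $Y$ behaves like $y^\alpha$ at zero, $1/m$ is replaced by $(\log m)/m$ for $\alpha=4$ and by $m^{1-\alpha/2}$ for $2<\alpha<4$. We find the constants in each case. We also evaluate the design factor when $X$ is an infinite-dimensional Gaussian vector in a Hilbert space and the fitted polynomial is in the distance.

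*AMS Subject Classification:* 62G08, 62G20, 62R10.

*Key words and phrases:* Functional data, local polynomial estimator, relative error, quadratic error, inverse moments, small ball probability.

## 1. Introduction and Motivations

For a positive quantity such as a lifetime, a prediction error is naturally measured as a fraction of the quantity itself. Park and Stefanski [20] showed that $\mathbb E[(1-a/Y)^2\mid X=x]$ is minimized at
$$R(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]},$$
which is called the relative regression. Its definition requires only two inverse moments.

For a real covariate, Jones et al. [15] introduced local constant and local linear estimators of $R$ and gave their asymptotic bias and variance. For a functional covariate and the ordinary regression, Ferraty et al. [11] found the constants in the quadratic error of the kernel estimator. Barrientos-Marin et al. [2] proposed a fast local linear method. Its asymptotic normality is due to Zhou and Lin [23], and Matsuoka and Torrent [17] recently obtained almost complete rates under mixing. Upper bounds for other local fits in Hilbert spaces are in Berlinet et al. [3] and Jirak et al. [14]. Rates under degenerate real designs are in Gaïffas [12].

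For the functional relative regression, Demongeot et al. [10] treated the kernel estimator, and Chahad et al. [7] proved almost complete convergence of the local linear one. The work closest to ours is Theorem 1 of Bouanani, Rachdi and Rahmani [5]. It states an expansion of the quadratic error of the local linear estimator, under two strong restrictions. First, all inverse moments of $Y$ must be finite, which excludes every gamma, Weibull and log-logistic lifetime. Second, the rescaled design must have a centred, non-degenerate limit, which excludes any fit in the distance $d(X,x)$.

We remove both restrictions and allow any fixed degree.

* Theorem 1 expands the bias and the variance with two inverse moments and with no limit assumed for the design. The influence function of the classical formula is replaced by a damped one.
* Theorem 2 gives the constants in three regimes of the lower tail of $Y$. In a multiplicative model with a leverage condition on the design, Theorem 3 shows that the variance has its classical order if and only if the fourth inverse moment is finite.
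* Corollary 2 treats Gaussian covariates in Hilbert spaces, with no condition on the decay of the eigenvalues.

The statement in [5] also needs two corrections. Its estimator has in general an infinite quadratic error (Proposition 1), and its constants differ from the true ones (Remark 2). To our knowledge, the heavy-tailed expansions and the Gaussian expansion are new even for $p=1$. Our results are pointwise and concern independent data and deterministic bandwidths.

Several ideas come from elsewhere. Seifert and Gasser [21] showed that the ordinary local linear smoother has infinite variance. Leave-one-out identities are used for random design least squares in [18, 19], and moments of ratios of sample means are studied in [8, 9]. The product of gamma functions in Theorem 2 also appears for self-normalized sums of squares [1]. The representation of a least squares fit as an average of interpolants goes back to Jacobi [13]. Lemma 5 is a version, for an arbitrary centre, of the gamma variation of small ball probabilities proved by Mas [16].

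Section 2 defines the estimator and lists the assumptions. Section 3 states the results and reduces Theorem 1 to four lemmas. The remaining proofs form the Appendix.

## 2. The Estimator

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathfrak F\times(0,\infty)$, where $(\mathfrak F,d)$ is a semi-metric space. Fix $x\in\mathfrak F$ and $p\ge1$. As in [2, 5], $\beta(\cdot,\cdot)$ and $\delta(\cdot,\cdot)$ are known measurable real functions, $K$ is a kernel and $h=h_n$ is a bandwidth. We write $\beta=\beta(X,x)$ and $\delta=\delta(x,X)$. An index $i$ refers to the $i$th observation.

Let $\widehat P$ minimize
$$\sum_{i=1}^nK(\delta_i/h)\Big(1-\frac{P(\beta_i)}{Y_i}\Big)^2\tag{1}$$
over the polynomials $P$ of degree at most $p$. Put $\widehat R=\widehat P(0)$, with $\widehat R=0$ if the minimizer is not unique. For $p=1$ this is the estimator of [5].

**Proposition 1.** *Let $p=1$, $n\ge2$, $K\ge0$ and $\mathbb P(K(\delta/h)=0)>0$. Suppose that, on a set of values of $X$ of positive probability, $K(\delta/h)>0$, the law of $\beta$ has no atom, and the law of $Y$ given $X$ is not a point mass. Then $\mathbb E|\widehat R|=\infty$.*

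This covers the simplest case of [5]: $X$ uniform on $[-1,1]$, $x=0$, $\beta=\delta=X$, $K$ uniform, $h<1$, and $Y$ uniform on $[1,2]$ and independent of $X$. Some modification is therefore necessary. We use
$$\widetilde R=\max\{-N,\min(\widehat R,N)\},\qquad N=\#\{i:d(X_i,x)\le h\}.$$
Under the assumptions below, $\widetilde R=\widehat R$ with probability tending to one.

### 2.1. Assumptions and notations

The symbols $\mathbb P_z,\mathbb E_z$ refer to a fixed version of the law of $Y$ given $X=z$. The symbols $\mathbb P_h,\mathbb E_h$ refer to the law of $(X,Y)$ given $d(X,x)\le h$. Put
$$\phi(h)=\mathbb P(d(X,x)\le h),\qquad m=n\phi(h),\qquad g_j(z)=\mathbb E_zY^{-j},\qquad g_j=g_j(x),$$
$$R=g_1/g_2,\qquad W=Y^{-2}/g_2,\qquad \xi=W(Y-R).$$
The letters $c,C$ denote positive constants independent of $n$. Inequalities are meant for $n$ large.

**(A1)** $|\delta(x,z)|=d(x,z)$ and $|\beta(z,x)|\le C_0d(x,z)$. The kernel is measurable, bounded, nonnegative and zero outside $[-1,1]$. The support of the measure $\mathbb E[K(\delta/h);\beta\in\cdot\,]$ has at least $p+1$ points.

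Let $w=K(\delta/h)/\mathbb E_hK(\delta/h)$. Let $q=(q_0,\dots,q_p)^\top$, with $q_0=1$, be the orthonormal polynomials for the inner product $\mathbb E_h[wP(\beta)Q(\beta)]$. Define
$$\Lambda=|q(0)|,\qquad \ell=w|q(\beta)|^2,\qquad k=w\,q(0)^\top q(\beta)/\Lambda .$$
These depend on $n$, and satisfy
$$\Lambda\ge1,\qquad w\le\ell,\qquad k^2\le w\ell\le\ell^2,\qquad \mathbb E_hw=1,\qquad \mathbb E_h\ell=p+1.\tag{2}$$

**(A2)** $Y^{-2}$ is uniformly integrable under the laws $\mathbb P_z$, for $z$ near $x$, and $g_2(\cdot)$ is continuous at $x$.

**(A3)** For some $h_0>0$,
$$\mathbb E[Y^{-1}-r(\beta)Y^{-2}\mid\beta,\delta]=0\quad\text{on }\{|\delta|\le h_0\}.$$
Here $r$ is defined on an interval $I$ containing $0$ and the corresponding values of $\beta$. It is $p+1$ times differentiable at $0$, which may be an endpoint of $I$, and $r(0)=R$.

**(A4)** $\mathbb E_h[w^2\ell]=O(1)$.

**(A5)** $h\to0$, $\Lambda^2/m\to0$ and $\mathbb E_h[\ell\min(1,\ell m^{-1}\log m)]\to0$.

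**Remark 1.** The variable $\Lambda k$ is the equivalent kernel of the fit, and $\ell$ is the leverage of an observation. Neither involves $Y$. By (2) and (A5), $m\to\infty$. By (2), (A4) and the Cauchy–Schwarz inequality, $\mathbb E_h[w\ell]$, $\mathbb E_hw^2$ and $\mathbb E_hk^2$ are bounded, and for all $L>0$
$$\mathbb E_h[k^2;\ell>L]\le C\,\mathbb E_h[\ell;\ell>L]^{1/2}.\tag{3}$$

### 2.2. Comments on the assumptions

Assumption (A2) replaces (H5) of [5], which bounds all inverse moments.

When $\delta$ is a function of $\beta$ and $p=1$, (A3) follows from (H2) of [5]. In the notation of that paper, $r=(g_1+G_1)/(g_2+G_2)$. In general the weight $K(\delta/h)$ is not a function of $\beta$, which is why we also condition on $\delta$. Remark 3 says what remains true without (A3).

If $K$ is bounded away from zero on $[-1,1]$, then $c\le w\le C$ in the window. Hence (A4) is automatic and $\mathbb E_hk^2\ge c$.

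Assumption (A5) restricts only the bandwidth. For fixed $h$, the variable $\ell$ is bounded and $\Lambda$ is finite. So admissible sequences $h_n$ exist for every law of $X$ for which (A1) holds at all $h>0$. For $p=1$ and a kernel bounded away from zero, $\ell$ and $\Lambda^2$ are at most $C/\mathrm{Var}_h(\beta/h)$. It is then enough that
$$h\to0,\qquad m\to\infty,\qquad m\,\mathrm{Var}_h(\beta/h)/\log m\to\infty .$$

## 3. Main Results

The dominant terms of the bias and the variance are
$$B_n=\frac{r^{(p+1)}(0)}{(p+1)!}\,\Lambda\,\mathbb E_h[k\beta^{p+1}],\qquad V_n=\frac{\Lambda^2}{m}\,\mathbb E_h\bigg[\frac{k^2\xi^2}{(1+\ell W/m)^2}\bigg].$$
The remainders are measured by
$$s_n=\sup_{d(z,x)\le h}\frac{\mathbb E_z[\min(W,m)^2]}{m},\qquad t_n=\sup_{d(z,x)\le h}\frac{\mathbb E_z[W\min(W,m)]}{m}.$$
Under (A2) and (A5), $c/m\le s_n\le t_n\to0$.

**Theorem 1.** *Under (A1)–(A5), $B_n=O(h^{p+1})$, $V_n=O(\Lambda^2s_n)$, and*
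$$\mathbb E\widetilde R-R=B_n+o\big(h^{p+1}+\Lambda\sqrt{t_n}\big),\qquad \mathrm{Var}\,\widetilde R=V_n+o(\Lambda^2t_n).$$
*Consequently*
$$\mathbb E(\widetilde R-R)^2=B_n^2+V_n+o\big(h^{2p+2}+\Lambda^2t_n\big).$$
*If moreover $\mathbb E_h\ell^2=O(1)$, then $\mathrm{Var}\,\widetilde R=V_n+o(\Lambda^2s_n)$.*

To evaluate $V_n$, say that $Y$ has *index* $\alpha$ if $y^{-\alpha}\mathbb P_z(Y\le y)\to c_0\in(0,\infty)$ as $y\downarrow0$ and $d(z,x)\to0$. This holds for gamma, Weibull and log-logistic responses with shape $\alpha$ and a scale continuous at $x$. Put $c_*=c_0g_2^{-\alpha/2}$. Integrands containing the factor $k^2$ are taken to be zero where $\ell=0$.

**Theorem 2.** *Assume (A1)–(A5) and one of the following.*

*(a) $Y^{-4}$ is uniformly integrable near $x$, and $g_1(\cdot),\dots,g_4(\cdot)$ are continuous at $x$. Put*
$$a_n=\frac1m,\qquad \Theta_n=\sigma^2\,\mathbb E_hk^2,\qquad\sigma^2=\frac{g_2-2Rg_3+R^2g_4}{g_2^2}.$$

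*(b) $Y$ has index $4$. Put*
$$a_n=\frac{\log m}m,\qquad \Theta_n=2c_*R^2\,\frac{\mathbb E_h[k^2\log_+(m/\ell)]}{\log m}.$$

*(c) $Y$ has index $\alpha\in(2,4)$. Put*
$$a_n=m^{1-\alpha/2},\qquad \Theta_n=c_\alpha\,\mathbb E_h[k^2\ell^{\alpha/2-2}],\qquad c_\alpha=\Gamma(2-\tfrac\alpha2)\Gamma(1+\tfrac\alpha2)c_*R^2 .$$

*Then $\Theta_n$ is bounded, $\mathrm{Var}\,\widetilde R=\Lambda^2a_n(\Theta_n+o(1))$, and*
$$\mathbb E(\widetilde R-R)^2=B_n^2+\Lambda^2a_n\Theta_n+o\big(h^{2p+2}+\Lambda^2a_n\big).$$

The variance formula is an asymptotic equivalence when $\liminf\Theta_n>0$. In case (a), this holds for every design if $\sigma^2>0$ and $K$ is bounded away from zero on $[-1,1]$. In cases (b) and (c), it holds if
$$\mathbb E_h\ell^2=O(1),\qquad \liminf\mathbb E_hk^2>0.\tag{4}$$
Indeed, (3) and (4) give a fixed $L$ such that $\mathbb E_h[k^2;\ell\le L]\ge c$.

In a multiplicative model, no condition on the shape of the tail is needed.

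**Theorem 3.** *Let $Y=f(X)\zeta$, where $f>0$ is continuous at $x$, and $\zeta>0$ is non-constant and independent of $X$, with $\mathbb E\zeta^{-2}<\infty$. Under (A1), (A3)–(A5) and (4),*
$$\mathrm{Var}\,\widetilde R\sim V_n\asymp\frac{\Lambda^2}{m}\,\mathbb E[\min(\zeta^{-2},m)^2].$$
*In particular, $\mathrm{Var}\,\widetilde R=O(\Lambda^2/m)$ if and only if $\mathbb E\zeta^{-4}<\infty$.*

We next evaluate the design quantities in two situations. The first is that of [5], without the centring.

**Corollary 1.** *Let $p=1$, $h\to0$ and $m\to\infty$. Assume (A1)–(A3), with $K$ continuous on $[-1,1]$. Suppose that $(\beta/h,\delta/h)$ converges in law under $\mathbb P_h$ to $(U,U)$, and that the moments $\mu_j=\mathbb E[U^jK(U)]$ satisfy $\mu_0\mu_2>\mu_1^2$. Then (A4), (A5) and (4) hold, $\Lambda$ and $\ell$ are bounded, and in law*
$$(\Lambda k,\ell)\longrightarrow\frac{K(U)}{\mu_0\mu_2-\mu_1^2}\big(\mu_2-\mu_1U,\ \mu_2-2\mu_1U+\mu_0U^2\big).$$
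*If $\mu_1=0$, then in each case of Theorem 2*
$$\mathbb E(\widetilde R-R)^2=\Big(\frac{r''(0)\mu_2}{2\mu_0}\Big)^2h^4+\Theta\,a_n+o(h^4+a_n),$$
*where $\Theta$ is, in cases (a), (b) and (c) respectively,*
$$\sigma^2\frac{\mathbb EK^2(U)}{\mu_0^2},\qquad 2c_*R^2\frac{\mathbb EK^2(U)}{\mu_0^2},\qquad c_\alpha\,\mathbb E\bigg[\Big(\frac{K(U)}{\mu_0}\Big)^{\alpha/2}\Big(1+\frac{\mu_0U^2}{\mu_2}\Big)^{\alpha/2-2}\bigg].$$

For example, let $\mu_1=0$, $r''(0)\ne0$ and $\phi(h)\asymp h$. For a Weibull response of shape $3$, the best bandwidth gives a quadratic error of order $n^{-4/9}$, instead of the usual $n^{-4/5}$.

**Remark 2.** The variance displayed in [5] contains the factor $M_1/M_2^2$, where $M_j$ stands for $\mathbb EK^j(U)$. This factor changes when $K$ is multiplied by a constant, whereas the estimator does not. The correct factor is $M_2/M_1^2$, as in [11]. The bias in [5] has no term corresponding to the last one in
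$$g_2\,r''(0)=G_1''(0)-RG_2''(0)-2r'(0)G_2'(0).$$

In the second situation, the law of $\beta/h$ collapses to the point $1$.

**Corollary 2.** *Let $X$ be Gaussian in a separable Hilbert space, with covariance of infinite rank, and let $x$ be any point of its support. Take $\beta=\delta=d(X,x)=\|X-x\|$. Let $K$ be as in (A1), with $K(u)\sim c(1-u)^\kappa$ as $u\uparrow1$, for some $\kappa\ge0$. Put $\rho=h\phi'(h)/\phi(h)$. Assume (A2), (A3), $h\to0$ and $\rho^{2p}/m\to0$. Then $\rho\to\infty$, conditions (A1), (A4), (A5) and (4) hold, and*
$$B_n=(-1)^p\frac{r^{(p+1)}(0)}{(p+1)!}h^{p+1}+o(h^{p+1}),\qquad \Lambda^2\sim\frac{\Gamma(\kappa+1)}{p!\,\Gamma(p+\kappa+1)}\,\rho^{2p}.$$
*Moreover, in law and with all moments,*
$$(k,\ell)\longrightarrow\frac{T^\kappa}{\Gamma(\kappa+1)}\Big(L_p(T),\ \sum_{j=0}^pL_j(T)^2\Big).$$
*Here $T$ is standard exponential, and the $L_j$ are the orthonormal Laguerre polynomials, with positive leading coefficients, for the density $t^\kappa\mathrm e^{-t}/\Gamma(\kappa+1)$.*

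For the uniform kernel and case (a), this gives
$$\mathbb E(\widetilde R-R)^2=\Big(\frac{r^{(p+1)}(0)}{(p+1)!}\Big)^2h^{2p+2}+\frac{\sigma^2\rho^{2p}}{(p!)^2\,n\phi(h)}+o\Big(h^{2p+2}+\frac{\rho^{2p}}{n\phi(h)}\Big).$$
For the same kernel, $p=1$ and case (c),
$$\mathrm{Var}\,\widetilde R\sim c_\alpha\,\rho^2m^{1-\alpha/2}\int_0^\infty(t-1)^2\big(1+(t-1)^2\big)^{\alpha/2-2}\mathrm e^{-t}\,dt .$$

### 3.1. Proof of Theorem 1

Let $P_h$ minimize $\mathbb E_h[w(1-P(\beta)/Y)^2]$ over the polynomials of degree at most $p$. All four lemmas below assume (A1)–(A5).

**Lemma 1.** *$P_h(\beta)\to R$ uniformly on $\{d(X,x)\le h\}$. Moreover, $P_h(0)-R=B_n+o(h^{p+1})$ and $B_n=O(h^{p+1})$.*

We now write (1) as a least squares problem. Put $u=\sqrt w$ and $v=\sqrt{wW}\,q(\beta)$. Both vanish outside the window, and $|v|^2=\ell W$. For $P=q^\top\theta/\sqrt{g_2}$, the criterion (1) is proportional to $\sum_i(u_i-v_i^\top\theta)^2$. Let $\widehat\theta$ and $\theta_h$ correspond to $\widehat P$ and $P_h$. The population residual
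$$e=u-v^\top\theta_h=\sqrt w\,(1-P_h(\beta)/Y)$$
satisfies $\mathbb E_h[ve]=0$. Define
$$A=\sum_iv_iv_i^\top,\qquad \bar A=\mathbb E_h[vv^\top],\qquad S=\sum_iw_i,\qquad \Omega=\{\lambda_{\min}(A)\ge m/2\},$$
$$\Delta=(\widehat\theta-\theta_h)\mathbf 1_\Omega,\qquad \Psi=\frac{ve}{m+|v|^2},$$
$$b=\min(1,|v|^2/m),\qquad\gamma_n=\mathbb E_h[b|v|^2],\qquad\tau_n=\mathbb E_h[be^2].$$

**Lemma 2.** *We have $\bar A\to \mathrm{Id}$, $\gamma_n\to0$ and $\tau_n=O(t_n)$. For samples of size $n$ or $n-1$, with the same $h$ and $m$, we have $A/m\to \mathrm{Id}$ in $L^1$, $S/m\to1$ in $L^2$, and $\mathbb P(\Omega^c)=O(m^{-j})$ for every $j$. For any sample size,*
$$|\theta_h|\le C,\qquad|\Delta|^2\le C(1+S/m).\tag{5}$$

**Lemma 3.** *$|\mathbb E\Delta|=o(\sqrt{t_n})$ and $\operatorname{tr}\mathrm{Cov}(\Delta-\sum_i\Psi_i)=o(t_n)$. The latter is $o(s_n)$ if $\mathbb E_h\ell^2=O(1)$.*

**Lemma 4.** *Let $\bar R=P_h(0)+q(0)^\top\Delta/\sqrt{g_2}$. Then $\mathbb E(\widetilde R-\bar R)^2=o(\Lambda^2/m)$ and $\mathbb P(\widetilde R\ne\widehat R)\to0$.*

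The bias formula follows from Lemmas 1, 3 and 4, since $t_n\ge c/m$.

For the variance, note that
$$\frac{q(0)^\top\Psi}{\sqrt{g_2}}=\Lambda\psi,\qquad\psi=\frac{kW(Y-P_h(\beta))}{m+\ell W}.$$
Separating $\ell\ge1$ from $\ell<1$ and using (2), we get
$$\frac{k^2W^2}{(m+\ell W)^2}\le(1+k^2)\min(1,W/m)^2 .$$
Also $(WY)^2=W/g_2$. Hence
$$m\,\mathbb E_h\frac{k^2W^2}{(m+\ell W)^2}=O(s_n),\qquad m\,\mathbb E_h\frac{k^2(WY)^2}{(m+\ell W)^2}=O(1/m).\tag{6}$$
Thus $V_n=O(\Lambda^2s_n)$. By (6) and Lemma 1, $\Lambda^2m\,\mathbb E_h\psi^2=V_n+o(\Lambda^2s_n)$.

Since $\mathbb E_h[ve]=0$,
$$m|\mathbb E_h\Psi|=\Big|\mathbb E_h\frac{ve|v|^2}{m+|v|^2}\Big|\le\sqrt{\gamma_n\tau_n}\to0 .$$
Therefore
$$\mathrm{Var}\Big(\Lambda\sum_i\psi_i\Big)=\Lambda^2m\big(\mathbb E_h\psi^2-\phi(h)(\mathbb E_h\psi)^2\big)=V_n+o(\Lambda^2s_n).$$
By Lemmas 3 and 4, the standard deviation of $\widetilde R-\Lambda\sum_i\psi_i$ is $o(\Lambda\sqrt{t_n})$. It is $o(\Lambda\sqrt{s_n})$ if $\mathbb E_h\ell^2=O(1)$. The triangle inequality gives both variance formulas. Adding the squared bias gives the quadratic error. ∎

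**Remark 3.** Assumption (A3) enters only through Lemma 1. In the setting of Corollary 1, replace it by the continuity of $g_1(\cdot)$ at $x$. Then $q(\beta)$ is bounded in the window and $\mathbb E_z\xi\to0$, so
$$P_h(\beta)-R=q(\beta)^\top\bar A^{-1}\mathbb E_h[wq(\beta)\xi]\to0$$
uniformly. The variance formulas are therefore unchanged, and the bias is $P_h(0)-R+o(\sqrt{t_n})$.

## 4. Appendix

### 4.1. Proof of Lemma 1

Consider the measures $\nu=\mathbb E_h[wW;\beta\in\cdot\,]$ and $\nu_0=\mathbb E_h[w;\beta\in\cdot\,]$ on $I_h=I\cap[-C_0h,C_0h]$. By (A2), $d\nu/d\nu_0\to1$ uniformly. Let $\Pi_\nu$ be the orthogonal projection of $L^2(\nu)$ onto the polynomials of degree at most $p$. By (A3) and the normal equations, $P_h=\Pi_\nu r$.

For nodes $\mathbf y=(y_0,\dots,y_p)$, let $D(\mathbf y)$ be the Vandermonde determinant, and let $\mathcal I_{\mathbf y}f$ be the Lagrange interpolant of $f$. Jacobi's formula is
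$$\Pi_\nu f=\frac{\int(\mathcal I_{\mathbf y}f)\,D(\mathbf y)^2\,d\nu^{\otimes(p+1)}}{\int D(\mathbf y)^2\,d\nu^{\otimes(p+1)}}.\tag{7}$$
To check it, let $D_j$ be $D$ with the $j$th power replaced by $f$. By Cramer's rule and the integral Cauchy–Binet identity, the $j$th coefficient of $\Pi_\nu f$ is $\int DD_j/\int D^2$. That of $\mathcal I_{\mathbf y}f$ is $D_j/D$.

Write $r(s)=Q(s)+c_rs^{p+1}+f(s)$, where $Q$ is the Taylor polynomial of degree $p$ and $c_r=r^{(p+1)}(0)/(p+1)!$. Then $\sup_{I_h}|f^{(j)}|=o(h^{p+1-j})$ for $j\le p$. Newton's interpolation formula and the mean value theorem for divided differences give $\mathcal I_{\mathbf y}f=o(h^{p+1})$ on $I_h$, uniformly in distinct nodes. The interpolant of $s^{p+1}$ is $s^{p+1}-\prod_j(s-y_j)$, which is uniformly $O(h^{p+1})$.

The probability measure over which (7) averages changes by a uniform factor $1+o(1)$ when $\nu$ is replaced by $\nu_0$. So, uniformly on $I_h$,
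$$P_h=Q+c_r\Pi_{\nu_0}(s^{p+1})+o(h^{p+1}),\qquad \Pi_{\nu_0}(s^{p+1})=O(h^{p+1}).$$
Finally, $Q(0)=R$, and the value of $\Pi_{\nu_0}(s^{p+1})$ at $0$ is $\Lambda\mathbb E_h[k\beta^{p+1}]$. ∎

### 4.2. Proof of Lemma 2

By (A2), $\bar A=\mathbb E_h[wq(\beta)q(\beta)^\top g_2(X)]/g_2\to\mathrm{Id}$. By Lemma 1, $e^2\le Cw(1+W)$. Since $b\le\ell W/m$ and $b\le(1+\ell)\min(1,W/m)$,
$$\tau_n\le C\,\mathbb E_h[w\ell W]/m+C\,\mathbb E_h[w(1+\ell)]\,t_n=O(t_n).$$

Fix $\varepsilon>0$ and put $L=\varepsilon m/\log m$. For every $M>0$,
$$\mathbb E_h[|v|^2;|v|^2>L]\le(p+1)\sup_{d(z,x)\le h}\mathbb E_z[W;W>M]+M\,\mathbb E_h[\ell;\ell>L/M].$$
The last term tends to zero by (A5). The first is small for large $M$ by (A2). So the left side tends to zero, and $\gamma_n\to0$.

Let $A'$ be the part of $A$ coming from the observations with $|v_i|^2\le L$. Then $\mathbb E\|A-A'\|=o(m)$, $\mathbb EA'/m\to\mathrm{Id}$, and the entries of $A'/m$ have variance $O(L/m)$. Hence $A/m\to\mathrm{Id}$ in $L^1$. Likewise $\mathbb ES/m\to1$ and $\mathrm{Var}(S/m)\le\mathbb E_hw^2/m\to0$.

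We use the matrix Chernoff inequality [22, Theorem 1.1]. Let $A'$ be a sum of independent positive semidefinite matrices of size $p+1$ and norm at most $L$, and let $\mu=\lambda_{\min}(\mathbb EA')$. Then, for $0\le t\le1$,
$$\mathbb P\big(\lambda_{\min}(A')\le(1-t)\mu\big)\le(p+1)\exp\big(-t^2\mu/(2L)\big).$$
Here $\mu\ge3m/4$. Taking $t=1/3$ gives $\mathbb P(\Omega^c)\le(p+1)m^{-1/(24\varepsilon)}$, and $\varepsilon$ is arbitrary.

Fitted values are orthogonal projections, so $\theta_h^\top\bar A\theta_h\le1$ and $\widehat\theta^\top A\widehat\theta\le S$. This gives (5). ∎

### 4.3. Proof of Lemma 3

*Step 1: a first bound.* Take a sample of size $n$ or $n-1$. On $\Omega$, $\Delta=A^{-1}\sum_iv_ie_i$. Let $J=\{i:|v_i|^2>m\}$. Since $\sum_Jv_iv_i^\top\le A$, we have $|A^{-1/2}\sum_Jv_ie_i|^2\le\sum_Je_i^2$. Hence
$$|\Delta|^2\le\frac4m\sum_{i\in J}e_i^2+\frac8{m^2}\Big|\sum_{i\notin J}v_ie_i\Big|^2 .$$
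The first term has mean at most $4\tau_n$. As $\mathbb E_h[ve]=0$, the second has mean at most
$$8\tau_n+8\big|\mathbb E_h[ve;|v|^2>m]\big|^2\le8\tau_n(1+\gamma_n).$$
Thus
$$\mathbb E|\Delta|^2\le C\tau_n.\tag{8}$$

*Step 2: adding one observation.* Add a point $(u,v)$ to the sample, keeping $h$ and $m$ fixed, and mark the new quantities with $+$. Then $\Omega\subset\Omega^+$. Nothing changes if the point is outside the window. We write $\mathbb E_*$ for expectation when the point is drawn from $\mathbb P_h$, independently of the sample.

On $\Omega$, put $H=mA^{-1}\le2\,\mathrm{Id}$, $\omega=v^\top Hv$ and $\eta=\|H-\mathrm{Id}\|\le1$. The Sherman–Morrison formula gives
$$\mathcal D:=\widehat\theta^+-\widehat\theta=\frac{Hv\,(e-v^\top\Delta)}{m+\omega},\qquad u-v^\top\widehat\theta^+=\frac{m(e-v^\top\Delta)}{m+\omega}.\tag{9}$$
On $\Omega^c$, put $\mathcal D=0$ and $\eta=1$. Then $\Delta^+-\Delta=\mathcal D+\Delta^+\mathbf 1_{\Omega^c}$, and $\mathbb E\eta^2\to0$ by Lemma 2.

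On $\Omega$ we have $|Hv|^2\le2\omega\le4|v|^2$. So both $|Hv|/(m+\omega)$ and $|v|/(m+|v|^2)$ are at most $2\sqrt{b/m}$. If $\eta\le1/2$, we also have
$$\Big|\frac{Hv}{m+\omega}-\frac v{m+|v|^2}\Big|\le\frac{C\eta|v|}{m+|v|^2}.\tag{10}$$
In all cases, therefore,
$$|\mathcal D-\Psi|\le C\sqrt{b/m}\,\big(\eta|e|+|v||\Delta|\big).\tag{11}$$

*Step 3: the covariance.* Let $F$ be a square integrable function of independent variables. The Efron–Stein inequality [6, Theorem 3.1] gives $\mathrm{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable. Apply it to each coordinate of $\Delta-\sum_i\Psi_i$, with $F_i$ obtained by deleting observation $i$. With a base sample of size $n-1$ in Step 2,
$$\operatorname{tr}\mathrm{Cov}\Big(\Delta-\sum_i\Psi_i\Big)\le2m\,\mathbb E_*|\mathcal D-\Psi|^2+2m\,\mathbb E_*[|\Delta^+|^2;\Omega^c].\tag{12}$$
By (5) and Lemma 2, the last term is at most $Cm\,\mathbb P(\Omega^c)^{1/2}=O(m^{-2})$. By (11), independence and (8), the first is at most
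$$C\big(\tau_n\mathbb E\eta^2+\gamma_n\mathbb E|\Delta|^2\big)=o(t_n).$$

*Step 4: the mean.* Now take a base sample of size $n$. The normal equations and the exchangeability of the $n+1$ observations give
$$\mathbb E_*[v(u-v^\top\widehat\theta^+);\Omega^+]=0 .$$
The integrand is bounded by $|v|\sqrt{S^+}$, because the residual sum of squares is at most $S^+$. So it is integrable, and $\Omega^+\setminus\Omega$ contributes at most $C(m\,\mathbb P(\Omega^c))^{1/2}=O(m^{-2})$.

On $\Omega$, by (9), the integrand is $v(e-v^\top\Delta)\big(1-\omega/(m+\omega)\big)$, and $\omega/(m+\omega)\le2b$. Using $\mathbb E_h[ve]=0$ and (8), we get
$$|\bar A\,\mathbb E\Delta|\le2\,\mathbb E_h[b|v||e|]+2\gamma_n\mathbb E|\Delta|+O(m^{-2})\le C\sqrt{\gamma_n\tau_n}+O(m^{-2})=o(\sqrt{t_n}).$$

*Step 5: the case $\mathbb E_h\ell^2=O(1)$.* Return to a base sample of size $n-1$, and put $\lambda=1+\operatorname{tr}A/m$. On $\Omega$, $|v|^2/\lambda\le\omega\le2|v|^2$. Hence
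$$\sqrt\omega\,(m+|v|^2)\le|v|\big(\sqrt2\,m+\sqrt\lambda\,\omega\big),\qquad\text{so}\qquad\frac{|Hv|}{m+\omega}\le\frac{2\sqrt\lambda\,|v|}{m+|v|^2}.$$
Together with (10) and $|e|\le C(u+|v|)$, this gives in all cases
$$|\mathcal D-\Psi|^2\le C\lambda(\eta+|\Delta|)^2\Big(\frac{w\ell W}{m^2}+(1+\ell)^2\min(1,W/m)^2\Big).$$
The last factor depends only on the added point, and its mean is $O(s_n/m)$.

The factor $\lambda(\eta+|\Delta|)^2$ tends to zero in probability. By (5), it is at most $C\lambda(1+S/m)$. The variable $\lambda(1+S/m)$ tends to $2(p+2)$ in probability. Its mean has the same limit, because the diagonal terms of $\mathbb E[S\operatorname{tr}A]/m^2$ sum to at most $\mathbb E_h[w\ell W]/m\to0$. Being nonnegative, it is therefore uniformly integrable. So $\mathbb E[\lambda(\eta+|\Delta|)^2]\to0$, and (12) is $o(s_n)$. ∎

### 4.4. Proof of Lemma 4

By (5) and Lemmas 1 and 2, $\mathbb E\bar R^4=O(\Lambda^4)$. The count $N$ is binomial with mean $m$, so $\mathbb EN^4=O(m^4)$ and $\mathbb P(N<m/2)\le\exp(-m/8)$.

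On $\Omega'=\Omega\cap\{N\ge m/2\}$ we have $\bar R=\widehat R$, and hence $|\widetilde R-\bar R|\le|\bar R|\mathbf 1\{|\bar R|>m/2\}$. Elsewhere $|\widetilde R-\bar R|\le N+|\bar R|$. Since $\Lambda^2=o(m)$,
$$\mathbb E(\widetilde R-\bar R)^2\le C\Lambda^4/m^2+Cm^2\,\mathbb P(\Omega'^c)^{1/2}=o(\Lambda^2/m).$$
Likewise $\mathbb P(\widetilde R\ne\widehat R)\le C\Lambda^4/m^4+\mathbb P(\Omega'^c)\to0$. ∎

### 4.5. Proof of Theorem 2

By Theorem 1, it suffices to show that $t_n=O(a_n)$, $\Theta_n=O(1)$ and $V_n=\Lambda^2a_n(\Theta_n+o(1))$.

*Case (a).* Here $t_n=O(1/m)$, $\xi^2$ is uniformly integrable, and $\mathbb E_z\xi^2\to\sigma^2$. Thus $\mathbb E_z[\xi^2(1+lW/m)^{-2}]$ is bounded for $l\ge0$ and $z$ in the window. For $\varepsilon$ small and $n$ large, it is as close as we wish to $\sigma^2$, uniformly in $l\le\varepsilon m$. By (3) and (A5), $\mathbb E_h[k^2;\ell>\varepsilon m]\to0$. This proves the claim.

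*Reduction for cases (b) and (c).* Put $\bar\alpha=\alpha/2$ and $\bar F_z(t)=\mathbb P_z(W>t)$. Then $t^{\bar\alpha}\bar F_z(t)\to c_*$ as $t\to\infty$ and $d(z,x)\to0$. Also $\bar F_z(t)\le\min(1,Ct^{-\bar\alpha})$ for all $t>0$ and $z$ near $x$. Integration gives $t_n=O(a_n)$.

We have $\xi=WY-RW$ and $1/m=o(a_n)$. So (6) yields
$$V_n=\Lambda^2\big(R^2m\,\mathbb E_h[k^2\mathcal J(\ell,X)]+o(a_n)\big),$$
where
$$\mathcal J(l,z)=\mathbb E_z\frac{W^2}{(m+lW)^2}=\int_0^\infty\bar F_z(ms)\frac{2s}{(1+ls)^3}\,ds .$$

*Case (c).* Fix $\varepsilon>0$. By dominated convergence, uniformly in $l\ge\varepsilon$ and $d(z,x)\le h$,
$$m^{\bar\alpha}\mathcal J(l,z)\to c_*\int_0^\infty\frac{2s^{1-\bar\alpha}}{(1+ls)^3}\,ds=c_*\Gamma(2-\bar\alpha)\Gamma(1+\bar\alpha)\,l^{\bar\alpha-2}.$$
For all $l>0$, both sides are at most $Cl^{\bar\alpha-2}$. Since $k^2\le\ell^2$, the event $\{\ell<\varepsilon\}$ contributes at most $C\varepsilon^{\bar\alpha}$ after multiplication by $k^2$. Let $\varepsilon\to0$. Finally, $\Theta_n$ is bounded because $k^2\ell^{\bar\alpha-2}\le1+k^2$.

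*Case (b).* Write
$$m^2\mathcal J(l,z)=\int_0^\infty2t\bar F_z(t)(1+lt/m)^{-3}\,dt .$$
The ranges $t\le1$ and $t\ge\max(1,m/l)$ contribute $O(1)$. On the remaining range, dropping the last factor costs $O(1)$. Hence, for every $\varepsilon>0$ and $n$ large,
$$\big|m^2\mathcal J(l,z)-2c_*\log_+(m/l)\big|\le\varepsilon\log_+(m/l)+C_\varepsilon$$
for all $l>0$ and $d(z,x)\le h$. To conclude, note that
$$k^2\log_+(m/\ell)\le k^2\log m+\ell^2\log_+(1/\ell)$$
has mean $O(\log m)$. ∎

### 4.6. Proof of Theorem 3

Assumption (A2) holds. Put $M_n=\mathbb E[\min(\zeta^{-2},m)^2]$. Uniformly in the window, $\mathbb E_z[\min(W,m)^2]\asymp M_n$, so $s_n\asymp M_n/m$. By Theorem 1, it suffices to prove $V_n\ge c\Lambda^2M_n/m$.

Choose $L$ with $\mathbb E_h[k^2;\ell\le L]\ge c$. Then $V_n\ge c\Lambda^2Z_n/m$, where
$$Z_n=\inf_{d(z,x)\le h}\mathbb E_z\big[\xi^2(1+LW/m)^{-2}\big].$$
Fatou's lemma gives $\liminf Z_n\ge\mathbb E_x\xi^2>0$.

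If $W\ge4/(g_2R^2)$, then $Y\le R/2$ and $|\xi|\ge RW/2$. Also $W/(1+LW/m)\ge\min(W,m)/(1+L)$. Hence $Z_n\ge cM_n-C$. The two lower bounds together give $Z_n\ge cM_n$. The last assertion follows by monotone convergence. ∎

### 4.7. Proof of Corollary 1

In the basis $\mathbf b=(1,\beta/h)^\top$, the Gram matrix $\mathbf M=\mathbb E_h[w\mathbf b\mathbf b^\top]$ tends to the invertible matrix $(\mu_{i+j}/\mu_0)_{i,j=0,1}$. We have
$$\Lambda^2=(\mathbf M^{-1})_{00},\qquad\Lambda k=w\,(1,0)\mathbf M^{-1}\mathbf b,\qquad\ell=w\,\mathbf b^\top\mathbf M^{-1}\mathbf b .$$
So $\Lambda$, $w$ and $\ell$ are bounded, and the stated convergence holds jointly with that of $\beta/h$. Also $\mathbb E_hk^2\ge(\mathbb E_hk)^2=\Lambda^{-2}$. This gives (A4), (A5) and (4).

If $\mu_1=0$, then $\Lambda\to1$, and the limits of $B_n/h^2$ and $\Theta_n$ follow by bounded convergence. In case (c), use that $k^2\ell^{\alpha/2-2}$ is continuous on $\{|k|\le\ell\}$. In case (b), use $|\log_+(m/\ell)-\log m|\le|\log\ell|$. ∎

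### 4.8. Proof of Corollary 2

**Lemma 5.** *Let $T_h=\rho(1-\beta/h)$. As $h\to0$, we have $\rho\to\infty$. For every $t\ge0$, $\mathbb P_h(T_h\ge t)$ is at most $\mathrm e^{-t}$ and tends to $\mathrm e^{-t}$.*

*Proof.* Fix $j\ge3$. In an eigenbasis of the covariance, write $\|X-x\|^2=Z+Z'$, where $Z$ comes from $2j$ coordinates of positive variance and $Z'\ge0$ is independent of $Z$. For $s\ge0$, the distribution function of $Z$ is
$$F_j(s)=s^j\int_{|y|\le1}f_j(\sqrt s\,y)\,dy,$$
where $f_j$ is a Gaussian density on $\mathbb R^{2j}$. Odd terms integrate to zero, so the integral is analytic in $s$ and positive at $0$. Hence $F_j$, extended by zero, is $C^2$ on $\mathbb R$, and $F_jF_j''/F_j'^2\to1-1/j$ at $0+$.

So $F_j''\ge0$ and $(1-2/j)F_j'^2\le F_jF_j''$ on some half-line $(-\infty,\varepsilon_j]$ with $\varepsilon_j>0$. By the Cauchy–Schwarz inequality, $F(s)=\mathbb EF_j(s-Z')$ satisfies the same inequalities there. Also $F'>0$ on $(0,\infty)$, since $x$ is in the support. Now $\phi(h)=F(h^2)$, so $\phi\phi''/\phi'^2\ge(FF''/F'^2)(h^2)$. As $j$ is arbitrary,
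$$\liminf_{h\to0}\phi\phi''/\phi'^2\ge1 .$$

Gaussian measures are log-concave [4]. Applied to concentric balls, this shows that $\phi$ is log-concave, so $\phi\phi''\le\phi'^2$.

Thus $\chi=\phi/\phi'$ is nondecreasing, and $\chi'\to0$ at $0$. Since $\log\phi(0+)=-\infty$, we have $\chi(0+)=0$. Hence $\rho=h/\chi(h)\to\infty$. For $t\ge\rho$, $\mathbb P_h(T_h\ge t)=0$. For $t<\rho$,
$$-\log\mathbb P_h(T_h\ge t)=\int_0^t\frac{\chi(h)}{\chi(h-s\chi(h))}\,ds .$$
The integrand is at least $1$, and it tends to $1$ uniformly for bounded $s$. ∎

We have $K(u)\le C(1-u)^\kappa$ on $[0,1)$. By Lemma 5, $(T_h,w)$ therefore converges to $(T,T^\kappa/\Gamma(\kappa+1))$ in law and with all moments. The law of $\beta$ has no atom, so (A1) holds.

Polynomials in $\beta$ are polynomials in $T_h$, and the Gram–Schmidt procedure is continuous in the moments. Written in the variable $T_h$, and up to signs that do not affect $(\Lambda,k,\ell)$, the $q_j$ thus converge coefficientwise to the $L_j$. The leading coefficient of $L_p$ has square $\Gamma(\kappa+1)/(p!\,\Gamma(p+\kappa+1))$.

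The point $\beta=0$ corresponds to $T_h=\rho\to\infty$. This gives the equivalent of $\Lambda^2$, and $q(0)/\Lambda\to(0,\dots,0,1)^\top$. The limit of $(k,\ell)$ follows, and with it (A4), (A5) and (4).

Let $\pi$ be the monic orthogonal polynomial of degree $p+1$ in $T_h$. Its coefficients are bounded. The projection of $\beta^{p+1}$ onto the polynomials of degree at most $p$ is $\beta^{p+1}-(-h/\rho)^{p+1}\pi(T_h)$. Evaluating at $\beta=0$,
$$\Lambda\mathbb E_h[k\beta^{p+1}]=-(-h/\rho)^{p+1}\pi(\rho)\sim(-1)^ph^{p+1}.\qquad∎$$

### 4.9. Proof of Proposition 1

Shrink the given set to a set $\mathcal S$ of positive probability on which $c\le|\beta|\le C$ and $\inf_a\mathbb E_z|Y-a|\ge c$. Consider the event that $X_1,X_2\in\mathcal S$ and all other kernel weights vanish. On it, almost surely, the fitted line interpolates the two points, so
$$\widehat R=\frac{\beta_2Y_1-\beta_1Y_2}{\beta_2-\beta_1}.$$
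Given all the $X_i$ and $Y_2$, the mean of $|\widehat R|$ is then at least $c^2/|\beta_1-\beta_2|$.

For $t\le1$, cut $[-C,C]$ into $O(1/t)$ intervals of length at most $t$. The Cauchy–Schwarz inequality gives
$$\mathbb P(X_1,X_2\in\mathcal S,\ |\beta_1-\beta_2|\le t)\ge c't$$
for some $c'>0$. Hence
$$\mathbb E\big[|\beta_1-\beta_2|^{-1};X_1,X_2\in\mathcal S\big]\ge c'\int_1^\infty\frac{ds}s=\infty .$$
The other weights vanish with positive probability, independently of the first two observations. So $\mathbb E|\widehat R|=\infty$. ∎
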